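# Delay Laws for Quickest Detection of Time-Varying False Data Injection Attacks in Dynamic Semialgebraic Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by power grids with alternating current (AC) flows and operating limits, we consider the sequential detection of time-varying false data injection attacks (FDIAs) in nonlinear and constrained regression models. The noise is white Gaussian with known variance, the state varies arbitrarily, and the noiseless measurement vectors form a known compact semialgebraic set $\mathcal X$. An attack keeps the mean of every observation at distance at least $\rho$ from $\mathcal X$. Let $K(\rho)$ be the coefficient of $\ln\gamma$ in the minimax Lorden delay as the false alarm period $\gamma$ grows. We study $K(\rho)$ for a fixed model as $L=\ln(1/\rho)\to\infty$ and prove two gap theorems. First, $\ln K$ has order $L$ if $\mathcal X$ is defined by a lexicographic polynomial inequality, and has order at least $L\sqrt{\ln L}$ otherwise. Second, $\ln K$ has order $L^2$ if $\mathcal X$ has what we call an odd corner, and has order at most $L^{3/2}$ otherwise. Both gaps are sharp, since all four orders occur. The upper bounds are attained by a cumulative sum (CUSUM) test with truncated polynomial increments.

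## I. Introduction

The control center of a power grid estimates the system state from meter readings, and an adversary who alters the readings can mislead it [1]. Zhang and Wang [2] posed the quickest detection of such attacks in a demanding form: both the state and the injected data may change arbitrarily from one instant to the next. They used a linear model with an unconstrained state, where one projection removes the state from the problem.

Actual power flows are nonlinear, and actual states obey operating limits. In that setting a projection no longer removes the state without discarding evidence of an attack. Averaging the readings over time does not help either, because every reading has its own mean. It is therefore unclear whether weak attacks can be detected at all, and how long detection must take. This paper studies these questions for every model whose noiseless measurements form a compact set described by polynomial equations and inequalities.

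### A. Summary of Results and Main Contributions

We assume white Gaussian noise of known variance and a known compact semialgebraic set $\mathcal X$ of noiseless measurement vectors. After the attack begins, every observation has its mean at distance at least $\rho$ from $\mathcal X$. We let the false alarm period $\gamma$ grow first, and then let $L=\ln(1/\rho)$ grow.

The minimax delay is always of order $\ln\gamma$. Its coefficient $K(\rho)$, however, need not be polynomial in $1/\rho$. Theorem 2 establishes the following laws, whose geometric terms are defined in Section II-C.

| Geometry of $\mathcal X$ | Order of $\ln K(\rho)$ | Example (Section V) |
|---|---|---|
| Lexicographic | $L$ | AC network with free angles and a metered spanning tree |
| Locally but not globally lexicographic | $L\sqrt{\ln L}$ | Three-bus AC network with one smooth limit |
| A collapsed wall but no odd corner | $L^{3/2}$ | A bilinear model |
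| An odd corner | $L^2$ | Full-rank linear model with two or more states in a box |

The theorem also shows that no model lies strictly between the first two laws or strictly between the last two. Thus it identifies exactly the models with polynomial delay and exactly the models with the worst possible law. We do not determine whether other laws occur between $L\sqrt{\ln L}$ and $L^{3/2}$. All constants depend on the model, and we make no claim about their growth with the number of meters.

### B. Related Work

The two CUSUM-type tests of [2] are designed for the linear model. The guarantees proved there give a delay bound that is linear in $\gamma$, and no converse is given. Filter-based detectors [3], [4] need a model of the state dynamics.

Least favorable distributions are a standard tool in robust quickest detection [5]. Rovatsos, Moustakides and Veeravalli [6] reduce an arbitrarily moving anomaly to a random one when the pre-change law is known. We apply the same randomization on both sides of the change.

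The duality between polynomial statistics and pairs of Gaussian mixtures is also classical [7], [8]; see [9] for a recent use in testing. Estimating an unknown manifold under additive Gaussian noise is possible only at a logarithmic rate [10]. In our problem the set is known and every attacked mean is far from it. Consequently only the sign of a polynomial matters, which permits much faster rates.

Sign representation has been studied in complexity theory. Beigel, Reingold and Spielman [11] used Newman's rational approximation [12] to represent intersections of halfspaces. Klivans and Servedio [13] obtained quasi-polynomial margins in this way, and O'Donnell and Servedio [14] proved a nearly logarithmic lower bound on the degree. Lemma 2 adapts this construction, and the law $L^2$ is closely related to those results.

Qualitative criteria for separating semialgebraic sets by polynomials are known in real geometry [15], [16], and Lemma 8 is a version of them. To our knowledge, the laws $L\sqrt{\ln L}$ and $L^{3/2}$, the two gaps, and the resulting classification of detection delays are new.

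Section II states the problem. Section III constructs the detector, and Section IV analyzes it and proves the converses. Section V gives examples, and Section VI concludes.

## II. Problem Statement and Background

### A. Problem Statement

The observations in $\mathbb R^M$ are

$$
\mathbf x^{(t)}=\begin{cases}\mathbf h(\boldsymbol\theta^{(t)})+\mathbf n^{(t)},&t<t_a,\\ \mathbf h(\boldsymbol\theta^{(t)})+\mathbf a^{(t)}+\mathbf n^{(t)},&t\ge t_a.\end{cases}
$$

The noise vectors are independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. The attack time $t_a$, the states $\boldsymbol\theta^{(t)}\in\Theta$ and the injected vectors $\mathbf a^{(t)}$ are deterministic and unknown. We assume that $\mathcal X=\mathbf h(\Theta)$ is nonempty, compact and *semialgebraic*, that is, a finite Boolean combination of sets given by polynomial inequalities.

An attack is admissible if $\mathbf h(\boldsymbol\theta^{(t)})+\mathbf a^{(t)}$ belongs to

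$$
\mathcal A_\rho=\{y:\operatorname{dist}(y,\mathcal X)\ge\rho\}
$$

for every $t\ge t_a$. In the linear model of [2], this distance is the norm of the detectable component of the attack. We impose no upper bound on the attack. Our lower bounds use only attacks in a fixed ball that depends on $\mathcal X$.

### B. Quickest Detection

For a stopping time $T$, the worst-case delay is

$$
J_\rho(T)=\sup\ \operatorname*{ess\,sup}\ \mathbb E_{t_a}\{(T-t_a+1)^+\mid\mathcal F_{t_a-1}\},
$$

where the supremum runs over $t_a$, all state sequences and all admissible attacks. Let $J^*(\gamma,\rho)$ be the infimum of $J_\rho(T)$ subject to $\mathbb E_\infty T\ge\gamma$ for every state sequence. Define

$$
\underline K(\rho)=\liminf_{\gamma\to\infty}\frac{J^*(\gamma,\rho)}{\ln\gamma},\qquad
\overline K(\rho)=\limsup_{\gamma\to\infty}\frac{J^*(\gamma,\rho)}{\ln\gamma}.
$$

A statement about $K(\rho)$ is a statement about both quantities.

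We use Lorden's lower bound [17]. For independent observations whose density changes from $q_0$ to $q_1$, the constraint $\mathbb E_\infty T\ge\gamma$ forces a worst-case delay of at least $(1-o(1))\ln\gamma/\mathrm{KL}(q_1\|q_0)$.

Throughout, $\rho$ is sufficiently small and $L=\ln(1/\rho)$. The positive constants $c,C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\mathcal X$ and $\sigma$. They may change from line to line.

### C. Geometry of the Model

Write $v\preceq0$ if $v=0$ or the first nonzero entry of $v$ is negative. A *Nash* map is a map that is real analytic and semialgebraic.

**Definition 1.** The set $\mathcal X$ is *lexicographic* if $\mathcal X=\{y:(f_1(y),\dots,f_m(y))\preceq0\}$ for some polynomials $f_i$. It is *locally lexicographic* if it has such a description near each of its points, with Nash functions in place of polynomials.

Call a set *pure* for a map if its image lies entirely inside $\mathcal X$ or entirely outside $\mathcal X$.

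**Definition 2.** An *odd corner* is a Nash map $\psi$ from a square centered at $0\in\mathbb R^2$ to $\mathbb R^M$ such that the four open quadrants are pure and an odd number of them are mapped into $\mathcal X$.

**Definition 3.** A *mixed wall* consists of a nonsingular affine variety $Y$ defined over $\mathbb R$, a real polynomial map $\pi$ from $Y$ to $M$-space, a real polynomial $\omega$ on $Y$, and two real points $w_1,w_2$, with the following properties.

1. Both points lie on one irreducible component $W$ of the complex hypersurface $\{\omega=0\}\subset Y$, and $d\omega\ne0$ at both.
2. Near each $w_i$, the real sides $\{\omega>0\}$ and $\{\omega<0\}$ are pure for $\pi$.
3. An odd number of these four sides are mapped into $\mathcal X$.

The wall is *collapsed* if $\pi(W)$ is a single point.

In words, crossing a mixed wall changes membership in $\mathcal X$ at one place and leaves it unchanged at another.

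We use the following known results.

**(F1)** [18, Ch. 2]. Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $f^{-1}(0)\subset g^{-1}(0)$. Then $|g|^C\le C|f|$ for some $C$ (the Łojasiewicz inequality). A semialgebraic function of $\rho$ is at most $\rho^{-C}$ for small $\rho>0$. A closed semialgebraic set is a finite union of finite intersections of sets $\{g\le0\}$ with $g$ a polynomial.

**(F2)** [18, Ch. 8], [19]. Given finitely many Nash germs at $y_0$, there is a real polynomial $Q(y,z)$, monic in $z$, and a simple real root $z_0$ of $Q(y_0,\cdot)$ with the following property. If $z_1(y)$ is the root near $z_0$, each germ is a quotient of real polynomials in $(y,z_1(y))$ whose denominator is nonzero at $y_0$. This holds because Nash germs form the henselization of the local ring, and étale maps are locally standard.

**(F3)** [20]. Let $V$ be a nonempty algebraic subset of a sphere, and let $\chi:V\to\{\pm1\}$ be semialgebraic. There exist a polynomial $g$ with $V'=V\cap\{g=0\}\ne V$, a nonsingular affine variety $Y$ with compact real locus $Y_{\mathbb R}$, and a polynomial map $\pi:Y_{\mathbb R}\to V$ such that:

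- The function $\chi$ is locally constant on $V\setminus V'$.
- The components over $\mathbb R$ of $\mathcal D=\{g\circ\pi=0\}$ are nonsingular. Near each real point they are given by polynomials $\omega_1,\dots,\omega_k$ that form part of a local coordinate system.
- The map $\pi:Y_{\mathbb R}\setminus\mathcal D\to V\setminus V'$ is bijective. Its inverse is $s/b$, where $s$ is a polynomial map and the polynomial $b$ has no zero on $V\setminus V'$.

To obtain this form of Hironaka's theorem, fix an irreducible component of $V$. Let $g$ vanish on the other components, on the singular locus, and on the zeros of those polynomials describing $\chi$ that do not vanish identically on the component. Resolve the projective closure, and then delete hypersurfaces without real points to make $Y$ affine and $\pi$ polynomial.

**(F4)** [21]. Let $W$ be an irreducible complex affine variety. Let $\Omega,\Omega'\subset W$ be compact, with $\Omega$ not pluripolar in $W$. Then there is a constant $C$ such that $\max_{\Omega'}|q|\le C^{\deg q}\max_\Omega|q|$ for all polynomials $q$. This applies when $\Omega$ is a neighborhood of a nonsingular real point in the real locus of $W$.

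**(F5)** [22]. For a nonzero polynomial $q$ of degree $\ell$ in two variables, the set $\{(\ln|z_1|,\ln|z_2|):q(z_1,z_2)=0,\ z_1z_2\ne0\}$, taken over complex zeros, has area at most $\pi^2\ell^2/2$.

## III. Sequential Attack Detection Based on a Polynomial CUSUM Test

### A. Polynomial CUSUM Test

Let $\|p\|$ denote the sum of the absolute values of the coefficients of $p$. A *$(D,\Lambda)$-separator* is a real polynomial $p$ such that

$$
\deg p\le D,\qquad\|p\|\le e^\Lambda,\qquad p\le-1\text{ on }\mathcal X,\qquad p\ge1\text{ on }\mathcal A_\rho .
$$

All our separators have $D\ge1$ and $D+\Lambda=O(L^2)$.

Define the real polynomial $\tilde p(x)=\mathbb E\,p(x+i\mathbf n)$. If $\mathbf n'$ is an independent copy of $\mathbf n$, then $\mathbf n'+i\mathbf n$ is circularly symmetric. Hence

$$
\mathbb E\,\tilde p(y+\mathbf n)=p(y)\quad\text{for every }y. \tag{1}
$$

Since $|\tilde p(x)|\le e^\Lambda\,\mathbb E(1+|x|+|\mathbf n|)^D$, we can choose $G=2e^\Lambda(CL^2)^D$ so that

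$$
|\tilde p(x)|\le G\ \text{ for }|x|\le4L^2,\qquad
\mathbb E\,\tilde p(y+\mathbf n)^2\le G^2\ \text{ for }|y|\le2L^2. \tag{2}
$$

The increment of the test is $f(x)=\tilde p(x)$ for $|x|\le L^2$, and $f(x)=G$ otherwise.

**Algorithm 1: Polynomial CUSUM**

1. Set $Z_0=0$ and $\Gamma=2G^2\ln\gamma$.
2. At time $t$, update $Z_t=\max\{Z_{t-1},0\}+f(\mathbf x^{(t)})$.
3. Declare an FDIA at $T_P=\min\{t\ge1:Z_t\ge\Gamma\}$.

Theorem 1 will show that the logarithm of the delay coefficient is $O(\Lambda+D\ln L)$. We therefore look for separators that make this quantity small.

### B. Construction of the Separators

We map $\mathbb R^M$ into the unit sphere $S\subset\mathbb R^{M+1}$ by

$$
\iota(y)=(2y,\,|y|^2-1)/(|y|^2+1),
$$

and identify $\mathcal X$ with its image. Put $\chi=-1$ on $\mathcal X$ and $\chi=1$ on $S\setminus\mathcal X$, and let

$$
E_\rho=\mathcal X\cup\{y\in S:\operatorname{dist}(y,\mathcal X)\ge\rho\}.
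$$

Then $\iota(\mathcal A_\rho)\subset E_{c\rho}$, and $\chi$ is continuous on the compact set $E_\rho$.

A rational function $a/b$ has *complexity* $(D,\Lambda)$ if $a$ and $b$ have degree at most $D$, $\|a\|,\|b\|\le e^\Lambda$, and $b\ge1$ on $S$. Complexities add under sums and products, up to $\ln2$ in the second entry.

It suffices to find such a function with $\chi a/b\ge e^{-\Lambda}$ on $E_{c\rho}$. Indeed, $e^\Lambda(1+|y|^2)^Da(\iota(y))$ is then a $(2D,\,2\Lambda+CD)$-separator. Replacing $c\rho$ by $\rho$ changes $L$ only by a constant, so we work on $E_\rho$.

**Lemma 1.** *Let $U\subset S$ be compact and semialgebraic. Suppose that $\mathcal X\cap U=\{y\in U:(f_1,\dots,f_m)\preceq0\}$ for continuous semialgebraic functions $f_i$. Then there are numbers $|\lambda_i|\le\rho^{-C}$ such that $\chi\,(\lambda_0+\sum_i\lambda_if_i)\ge1$ on $E_\rho\cap U$. In particular, a lexicographic set has an $(O(1),O(L))$-separator.*

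*Proof.* Let $U_i=E_\rho\cap U\cap\{f_1=\dots=f_i=0\}$. On $U_m\subset\mathcal X$, the constant $q=-1$ satisfies $\chi q>0$.

Suppose that $\chi q>0$ on $U_i$. On the compact set $U_{i-1}$, the function $\chi f_i$ is nonnegative and vanishes only on $U_i$. Hence $\chi(q+\lambda f_i)>0$ on $U_{i-1}$ for large $\lambda$. Descending to $i=0$ and rescaling gives feasible coefficients. Their smallest norm is a semialgebraic function of $\rho$, so it is at most $\rho^{-C}$ by (F1).

For the last claim, divide each defining polynomial on $\mathbb R^M$ by a large power of $1+|y|^2$. This gives polynomials on $S$ that vanish at the pole. Appending the entries $y_{M+1}-1$ and $1$ gives a lexicographic description on $U=S$. ∎

The remaining constructions use a variant of Newman's approximation [12]. For an integer $\ell\ge1$ and $0<\eta<1$, let

$$
r(u)=\sum_{k=0}^{\ell}\frac{\varepsilon_ku}{u^2+\varepsilon_k^2},\qquad\varepsilon_k=\eta^{k/\ell}.
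$$

The $k$th term has the sign of $u$, and its size is between one half of $\min\{|u|/\varepsilon_k,\varepsilon_k/|u|\}$ and that minimum. Thus $r(u)$ has the sign of $u$, and

$$
|r|\le\ell+1,\qquad|r'|\le(\ell+1)/\eta,\qquad|r(u)|\ge\tfrac12\eta^{1/\ell}\ \text{ for }\eta\le|u|\le1. \tag{3}
$$

**Lemma 2.** *Every $\mathcal X$ has an $(O(L),O(L^2))$-separator.*

*Proof.* By (F1), $\mathcal X=\{\min_{i\le m}\max_{j\le m}g_{ij}\le0\}$ for polynomials with $|g_{ij}|\le1/2$ on $S$. Also by (F1), this minimum is at least $2\eta$ on $E_\rho\setminus\mathcal X$, for some $\eta=\rho^C$.

Take $\ell=\lceil\ln(1/\eta)\rceil$. The terms of $r$ then decay geometrically away from the scale of $u$. So $|r|\le C$ everywhere, while $|r(u)|\ge1/6$ for $\eta\le|u|\le1$.

Fix a polynomial $P$ with $0\le P\le1$ on $[-C,C]$, with $P\le(2m)^{-m}/4$ on $[-C,-1/6]$, and with $P\ge1/2$ on $[1/6,C]$. The function

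$$
R=\prod_i\sum_jP\big(r(g_{ij}-\eta)\big)-2^{-m-1}
$$

satisfies $\chi R\ge2^{-m-2}$ on $E_\rho$ and has complexity $(O(\ell),O(\ell L))$. ∎

The next two lemmas use far fewer scales $\ell$. They pay for the resulting small margin in (3) with weights of degree about $L/\ell$.

**Lemma 3.** *A locally lexicographic set has an $\big(O(L/\sqrt{\ln L}),\,O(L\sqrt{\ln L})\big)$-separator.*

*Proof.* Put $\ell=\lceil\sqrt{\ln L}\rceil$ and $D=\lceil L/\ell\rceil$. We first show that each $y_0\in S$ has a neighborhood $U$, independent of $\rho$, and a rational function $R$ of complexity $(O(D),O(\ell L))$ such that

$$
\chi R\ge e^{-CD}\ \text{ on }E_\rho\cap U,\qquad|R|\le e^{CD}\ \text{ on }S. \tag{4}
$$

If $y_0\notin\mathcal X$, take $R=1$.

Let $y_0\in\mathcal X$. Apply (F2) to the Nash functions that describe $\mathcal X$ near $y_0$, and clear their denominators with squares. Let $z_1,\dots,z_m$ be the complex roots of $Q(y,\cdot)$, with $z_1$ the distinguished real root near $y_0$. By Lemma 1 and a rescaling, there is a real polynomial $u(y,z)$ of bounded degree and norm such that the numbers $u_j=u(y,z_j)$ satisfy

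$$
\eta\le\chi u_1\le1\ \text{ on }E_\rho\cap U,\qquad\eta=\rho^C .
$$

We now eliminate the algebraic function $z_1$ by summing over all roots.

For $0<\varepsilon\le1$, let $P_\varepsilon$ be the sum of the squares of the coefficients of $\prod_j(\varepsilon\zeta+u_j)$, viewed as a polynomial in $\zeta$. Define $P_\varepsilon^{(j)}$ in the same way with the $j$th factor omitted. By the usual comparison with the Mahler measure, the coefficient vector of such a product has Euclidean norm comparable to $\prod\max\{\varepsilon,|u_j|\}$.

The coefficients of the full product are real. For $y\in U$, so are those of the product without the first factor. Hence the functions

$$
\phi_j(\varepsilon)=\varepsilon u_jP^{(j)}_\varepsilon/P_\varepsilon
$$

satisfy $|\phi_j(\varepsilon)|\le C$ on $S$. On $U$, the function $\phi_1(\varepsilon)$ equals $\varepsilon u_1/(u_1^2+\varepsilon^2)$ times a factor in $[c,C]$.

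Let $\beta(z)$ be the multiple of $Q(y_0,z)/(z-z_0)$ with $\beta(z_0)=2$. After shrinking $U$, we have $\beta(z_1)\ge1$ and $|\beta(z_j)|\le1/e$ for $j\ge2$ on $U$. For a large integer $C_1$, put

$$
R=\sum_{k=0}^{\ell}\sum_{j=1}^m\beta(z_j)^{C_1D}\phi_j(\varepsilon_k).
$$

By (3), $\chi R\ge c\eta^{1/\ell}-C\ell e^{-C_1D}$ on $E_\rho\cap U$. The roots are bounded on $S$ because $Q$ is monic. These two facts give (4).

To bound the complexity, note that $P_\varepsilon$ is a polynomial in $y$ of bounded degree and norm, and that $P_\varepsilon\ge\varepsilon^{2m}$. Moreover, $\varepsilon u_jP_\varepsilon^{(j)}=A(y,z_j)$ for a real polynomial $A$ of bounded degree and norm. If $\mathbf C(y)$ is the companion matrix of $Q$, the numerator of each inner sum is

$$
\operatorname{tr}\big[\beta(\mathbf C)^{C_1D}A(y,\mathbf C)\big].
$$

This is a real polynomial in $y$ of degree $O(D)$ and norm $e^{O(D)}$. Over the common denominator $\prod_kP_{\varepsilon_k}$, the function $R$ therefore has complexity $(O(D+\ell),O(D+\ell L))$, as required.

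Finally, choose finitely many pairs $(U_i,R_i)$ and compact sets $U_i'$, interior to $U_i$, that cover $S$. Fix polynomials $\beta_i\ge0$ on $S$ with $\beta_i\ge1$ on $U_i'$ and $\beta_i\le1/e$ outside $U_i$. Consider $\sum_i\beta_i^{C_2D}R_i$ at a point $y\in E_\rho$.

The terms with $y\in U_i$ have sign $\chi(y)$, and one of them has size at least $e^{-CD}$. Every other term has size at most $e^{(C-C_2)D}$. For a large integer $C_2$, the sum thus has sign $\chi(y)$ and size at least $e^{-CD}/2$. Its complexity is $(O(D),O(\ell L))$. ∎

**Lemma 4.** *A set without an odd corner has an $(O(\sqrt L),O(L^{3/2}))$-separator.*

*Proof.* Call a family of rational functions indexed by $\rho$ *tame* if it has complexity $(O(\sqrt L),O(L^{3/2}))$ and its supremum and Lipschitz constant on $S$ are at most $\rho^{-C}$. We prove that for every algebraic $V\subset S$ there is a tame $q$ with $\chi q\ge1$ on $E_\rho\cap V$.

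Descending chains of algebraic sets terminate, and the empty set is trivial. So we may apply (F3) to $V$ and assume that a tame $q'$ satisfies $\chi q'\ge1$ on $E_{\rho/2}\cap V'$.

*Step 1: points near $V'$.* Let $y\in E_\rho\cap V$ with $|g(y)|\le\rho^{C_1}$. Apply (F1) on $\mathcal X\cap V$ if $y\in\mathcal X$, and on $V$ otherwise. This gives $y'\in V'$ with $|y-y'|\le C\rho^{cC_1}$, and with $y'\in\mathcal X$ if $y\in\mathcal X$. If the set in which $y'$ is sought is empty, there is no such $y$ for small $\rho$.

For large $C_1$, we have $y'\in E_{\rho/2}$ and $\chi(y')=\chi(y)$. The Lipschitz bound then gives

$$
\chi q'\ge1/2\quad\text{on }E_\rho\cap V\cap\{|g|\le\rho^{C_1}\}. \tag{5}
$$

Choose $C_2$ with $\rho^{2C_1+1-C_2}\ge1+\sup_S|q'|$, and put $\eta_0=\rho^{1+C_2/2}$.

*Step 2: local description on $Y$.* Near a real point of $Y$ and off $\mathcal D$, the function $\chi\circ\pi$ depends only on the signs of $\omega_1,\dots,\omega_k$. Vary two of these coordinates and fix the others at small nonzero values. Since there is no odd corner, the four resulting signs have product $1$.

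The effect of changing one sign is therefore independent of the other signs. Hence, off $\mathcal D$, the function $\chi\circ\pi$ is locally the sign of plus or minus a product of some of the $\omega_j$.

By compactness, finitely many balls $B(w_i,d_i)$ cover $Y_{\mathbb R}$ with the following property. On the closed ball of radius $3d_i$, at points of $Y_{\mathbb R}\setminus\mathcal D$, a polynomial $f_i$ is nonzero and has sign $\chi\circ\pi$. We scale so that $|f_i|\le1$ on $Y_{\mathbb R}$. By (F1), there is $\eta=\rho^{C_3}$ such that $|f_i|\ge\eta$ at those of these points where $|g\circ\pi|\ge\eta_0$.

*Step 3: gluing.* Put $\ell=\lceil\sqrt L\rceil$ and $D=\lceil C_3\sqrt L\rceil$, and define

$$
R(w)=\sum_i\big(1+|w-w_i|^2/d_i^2\big)^{-D}\,r(f_i(w)).
$$

Then $|R|\le C\ell\le1/\rho$ at every real point of the ambient space. If $w\in Y_{\mathbb R}$ and $|g(\pi(w))|\ge\eta_0$, then (3) gives

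$$
\chi(\pi(w))R(w)\ge2^{-D-1}\eta^{1/\ell}-C\ell\,10^{-D}\ge e^{-C\sqrt L}\ge2\rho .
$$

Replace $\pi^{-1}=s/b$ by $\kappa=bs/(b^2+\nu^2)$, where $\nu=\rho^{C_4}$. By (F1), $|b|\ge c|g|^C$ on $V$. By (3), $R$ has Lipschitz constant at most $\rho^{-C}$ on a fixed neighborhood of $Y_{\mathbb R}$. For large $C_4$, it follows that

$$
\chi\,R\circ\kappa\ge\rho\quad\text{on }V\cap\{|g|\ge\eta_0\}. \tag{6}
$$

The function $R\circ\kappa$ is built from $O(\sqrt L)$ sums and products of functions of complexity $(O(1),O(L))$. Both $\kappa$ and its derivative are bounded by powers of $1/\rho$. Thus $R\circ\kappa$ is tame, and so is

$$
q=4\big(q'+\rho^{-C_2}g^2\,R\circ\kappa\big).
$$

We check $\chi q\ge1$ on $E_\rho\cap V$ in three ranges.

- If $|g|<\eta_0$, the second term in the parentheses has size at most $\rho$, and (5) applies.
- If $\eta_0\le|g|\le\rho^{C_1}$, both (5) and (6) apply.
- If $|g|>\rho^{C_1}$, then by (6) the second term has sign $\chi$ and size at least $1+|q'|$.

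Taking $V=S$ proves the lemma. ∎

## IV. Performance Analysis and Fundamental Limits

### A. False Alarm Period and Upper Bound on the Detection Delay

**Theorem 1.** *Suppose that Algorithm 1 uses a $(D,\Lambda)$-separator with $D+\Lambda=O(L^2)$. For small $\rho$ and every $\gamma>1$, we have $\mathbb E_\infty T_P\ge\gamma$ for every state sequence, and*

$$
J_\rho(T_P)\le4G^2\ln\gamma+2G,\qquad\ln G=O(\Lambda+D\ln L).
$$

*Proof.* Let $\epsilon=\mathbb P(|\mathbf n|>L^2/2)\le Ce^{-cL^4}$. Since $\ln G=O(L^2\ln L)$, we have $2G\sqrt\epsilon\le1/2$. We estimate $\mathbb Ef(y+\mathbf n)$ using (1), (2) and the Cauchy–Schwarz inequality.

- If $y\in\mathcal X$, then $f=\tilde p$ at $y+\mathbf n$ unless $|\mathbf n|>L^2/2$. So the mean is at most $p(y)+2G\sqrt\epsilon\le-1/2$.
- If $y\in\mathcal A_\rho$ and $|y|\le2L^2$, then $f\ge\tilde p$ at $y+\mathbf n$ unless $|\mathbf n|>2L^2$. So the mean is at least $1/2$.
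- If $|y|>2L^2$, the mean is at least $G(1-2\epsilon)\ge1/2$.

Put $\lambda=1/(2G^2)$. Since $|f|\le G$, before the attack we have $\mathbb Ee^{\lambda f}\le1-\lambda/2+\lambda^2G^2=1$.

Let $N_0=0$ and $N_t=(1+N_{t-1})e^{\lambda f(\mathbf x^{(t)})}$. Under no attack, $N_t-t$ is a supermartingale, and $N_t\ge e^{\lambda Z_t}$ for $t\ge1$. If $\mathbb E_\infty T_P<\infty$, optional stopping and Fatou's lemma give $\mathbb E_\infty T_P\ge e^{\lambda\Gamma}=\gamma$.

After the attack, $Z_t\ge\sum_{s=t_a}^tf(\mathbf x^{(s)})$, whatever the earlier observations were. The summands are independent, have means at least $1/2$, and are at most $G$. By optional stopping, this sum reaches $\Gamma$ within an expected time of $2(\Gamma+G)$. ∎

### B. Lower Bounds on the Detection Delay

Fix a ball $B$ containing the unit neighborhood of $\mathcal X$. When a corner or wall is used below, $B$ also contains the images of the relevant neighborhoods. Let $\delta$ be the infimum of $\|q_1-q_0\|_1$, where $q_0$ and $q_1$ are finite mixtures of the densities $\mathcal N(y,\sigma^2\mathbf I)$ with $y\in\mathcal X$ and $y\in\mathcal A_\rho\cap B$, respectively.

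**Lemma 5.** *We have $\delta\le C\rho$ and $\underline K(\rho)\ge c\delta^{-1/2}$. Put $\Lambda=\max\{L,\ln(4/\delta)\}$. There is an entire function $F$, real on $\mathbb R^M$, such that*

$$
F\le-1\text{ on }\mathcal X,\qquad F\ge1\text{ on }\mathcal A_\rho\cap B,\qquad|F(z)|\le e^{\Lambda+|z|^2/(2\sigma^2)} .
$$

*Proof.* Take a point of $\mathcal X$ with the largest first coordinate and increase that coordinate by $\rho$. The new point lies in $\mathcal A_\rho\cap B$, so $\delta\le C\rho$. Also $\delta>0$, because Lemma 2 and the proof of Theorem 1 supply a bounded function whose means separate the two families.

Now draw the means independently from the two mixing distributions. The false alarm constraint is preserved by averaging. The worst-case delay does not increase, by Fubini's theorem and because all laws of a finite history are equivalent. Lorden's bound gives $\underline K\ge1/\mathrm{KL}(q_1\|q_0)$.

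Since all means lie in $B$, we have $q_1/q_0\le e^{C(1+|x|)}$. Therefore

$$
\mathrm{KL}(q_1\|q_0)\le\int\frac{(q_1-q_0)^2}{q_0}\le\|q_1-q_0\|_1^{1/2}\Big(\int\frac{|q_1-q_0|^3}{q_0^2}\Big)^{1/2}\le C\|q_1-q_0\|_1^{1/2}.
$$

This proves the bound on $\underline K$.

By the Hahn–Banach theorem, there are a function $|v|\le1$ and a number $|b|\le1$ such that $\mathbb Ev(y+\mathbf n)-b$ is at most $-\delta/2$ on $\mathcal X$ and at least $\delta/2$ on $\mathcal A_\rho\cap B$. Let $F$ be this function of $y$ multiplied by $2/\delta$. The Gaussian convolution of $v$ is entire and is bounded by $e^{|\operatorname{Im}z|^2/(2\sigma^2)}$. ∎

It remains to bound $\Lambda$ from below. Any lower bound of order larger than $L$ passes to $\ln(1/\delta)$, and hence to $\ln\underline K$.

**Lemma 6.** *If $\mathcal X$ has an odd corner, then $\Lambda\gtrsim L^2$.*

*Proof.* Shrink the square slightly. On a quadrant mapped outside $\mathcal X$, (F1) gives $\operatorname{dist}(\psi(s_1,s_2),\mathcal X)\ge c|s_1s_2|^C$. Thus there is $\alpha>0$ such that $\psi(\pm s_1,\pm s_2)\in\mathcal X\cup\mathcal A_\rho$ whenever $s_1,s_2\in[\rho^{2\alpha},\rho^\alpha]$.

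The function $F\circ\psi$ is holomorphic and bounded by $Ce^\Lambda$ on a fixed bidisc. Its Taylor polynomial $q$ of degree $\ell=\lceil C\Lambda/L\rceil$ therefore approximates it within $1/2$ at these points. Since the corner is odd,

$$
q(s_1,s_2)\,q(-s_1,s_2)\,q(s_1,-s_2)\,q(-s_1,-s_2)<0. \tag{7}
$$

Suppose that $q$ has no zero on the torus $\{|z_1|=s_1,\ |z_2|=s_2\}$. Then the number $k$ of zeros of $q(\cdot,z_2)$ in $\{|z_1|<s_1\}$ is the same for all $|z_2|=s_2$. For $z_2=\pm s_2$, nonreal zeros come in conjugate pairs, so $q(s_1,z_2)q(-s_1,z_2)$ has sign $(-1)^k$. This contradicts (7).

Hence the set in (F5) contains a square of side $\alpha L$. It follows that $\ell\gtrsim L$, and so $\Lambda\gtrsim L^2$. ∎

**Lemma 7.** *If $\mathcal X$ has a mixed wall, then $\Lambda\gtrsim L\sqrt{\ln L}$. If the wall is collapsed, then $\Lambda\gtrsim L^{3/2}$.*

*Proof.* Choose a real polynomial vector field $\xi$ tangent to $Y$, with $\xi\omega\ne0$ at $w_1$ and $w_2$. Let $\Phi_\tau$ be its local flow. Let $\Omega_i$ be a small compact neighborhood of $w_i$ in the real locus of $W$.

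For $w\in\Omega_i$ and small $\tau>0$, the points $\Phi_{\pm\tau}(w)$ lie on opposite sides of the wall and have $|\omega|\asymp\tau$. By (F1), there is $\alpha>0$ such that all the *test points*

$$
\pi(\Phi_{\pm\tau}(w)),\qquad w\in\Omega_1\cup\Omega_2,\quad\rho^{2\alpha}\le\tau\le\rho^\alpha,
$$

lie in $\mathcal X\cup(\mathcal A_\rho\cap B)$.

*Step 1: reduction to a polynomial.* Expand $F$ at $y_0=\pi(w_1)$. By Cauchy's estimate at radius $\sqrt k$, its homogeneous part of degree $k\ge1$ is bounded by

$$
e^\Lambda C^kk^{-k/2}|z-y_0|^k .
$$

Hence its Taylor polynomial $p$ of degree $D$ is within $1/2$ of $F$ at all test points when

$$
D=\lceil C\Lambda/\ln L\rceil. \tag{8}
$$

If the wall is collapsed, all test points are within $C\rho^\alpha$ of $y_0$, and it suffices to take

$$
D=\lceil C\Lambda/L\rceil. \tag{9}
$$

In both cases $|p|\le Ce^\Lambda$ on any fixed complex ball.

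*Step 2: expansion across the wall.* Write

$$
p(\pi(\Phi_\tau(w)))=\sum_jq_j(w)\tau^j,\qquad q_j=\xi^j(p\circ\pi)/j!.
$$

Each $q_j$ is a polynomial of degree at most $C(D+j)$. Let $b_j=\max_{\Omega_1\cup\Omega_2}|q_j|$. Cauchy's estimate gives $b_j\le e^\Lambda C^{j+1}$.

With $\ell=\lceil C\Lambda/L\rceil$, the terms with $j>\ell$ therefore contribute at most $1/4$ at the test points. So the truncated sum over $j\le\ell$ is negative at test points in $\mathcal X$ and positive at the others.

*Step 3: a scale with one dominant term.* The function $s\mapsto\max_{j\le\ell}(\ln b_j-js)$ has at most $\ell+1$ linear pieces on $[\alpha L,2\alpha L]$. One piece has length $2d\ge\alpha L/(\ell+1)$. Let $j$ be its index and $s$ its midpoint, and put $\tau=e^{-s}$.

Comparing the lines at the two ends of the piece gives $b_k\tau^k\le e^{-d|k-j|}b_j\tau^j$ for all $k\le\ell$. Hence

$$
\sum_{k\le\ell,\ k\ne j}b_k\tau^k\le\frac{2b_j\tau^j}{e^d-1}. \tag{10}
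$$

Both $\Omega_i$ lie on the irreducible variety $W$. By (F4), each contains a point $w_i'$ with

$$
|q_j(w_i')|\ge e^{-C(D+\ell)}b_j. \tag{11}
$$

Suppose that $d$ exceeds a large multiple of $D+\ell$. By (10) and (11), the $j$th term then determines the sign of the truncated sum at all four points $(w_i',\pm\tau)$. The product of the four signs is $(-1)^j(-1)^j=1$. But the wall is mixed, so this product is $-1$.

This contradiction shows that $d\lesssim D+\ell$, and therefore

$$
L\lesssim\ell(D+\ell).
$$

Recall that $\ell\asymp\Lambda/L$. Under (8), the inequality gives $\ell^2\gtrsim\ln L$. Under (9), it gives $\ell^2\gtrsim L$. ∎

### C. Classification of the Delay Laws

**Lemma 8.** *A set without a mixed wall is lexicographic.*

*Proof.* We work on $S$. It suffices to find, for each nonempty algebraic $V\subset S$, a polynomial $p$ that does not vanish identically on $V$ and satisfies $\chi p\ge0$ on $V$. Indeed, start with $V=S$ and repeatedly pass to $V\cap\{p=0\}$. This chain ends in the empty set, and at every point the first nonzero polynomial has sign $\chi$. Composing with $\iota$ and clearing denominators gives a lexicographic description on $\mathbb R^M$.

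Apply (F3) to $V$. Let $W$ be a component of $\mathcal D$ with a real point. It is nonsingular, and hence also irreducible over $\mathbb C$.

Consider the real points of $W$ that lie on no other component. We claim that $\chi\circ\pi$ changes sign across $W$ at all of them or at none. Otherwise it changes sign at some $w_1$ and not at some $w_2$. Since $\pi(w_1)\in\mathcal X$, the function $1-y_{M+1}\circ\pi$ is not identically zero on $W$. After a small move of $w_2$, it is nonzero at both points. Deleting its zero set from $Y$ makes $\iota^{-1}\circ\pi$ polynomial and produces a mixed wall.

Let $\mathbf f=(f_1,\dots,f_m)$ generate the ideal of the union of the sign-changing components, with $\mathbf f=1$ if there are none. Near a real point, $\mathbf f$ is the product of the local equations of these components times a nonvanishing analytic vector. Therefore $(\chi\circ\pi)\,\mathbf f/|\mathbf f|$ extends continuously from $Y_{\mathbb R}\setminus\mathcal D$ to the compact set $Y_{\mathbb R}$.

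Approximate this extension within $1/2$ by a polynomial vector $\mathbf v$. Then $P=\mathbf v\cdot\mathbf f$ has sign $\chi\circ\pi$ off $\mathcal D$. The polynomial $p=g^2b^{2\deg P}P(s/b)$ has sign $\chi$ on $V\setminus V'$ and vanishes on $V'$. ∎

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^M$ be nonempty, compact and semialgebraic, and fix $\sigma>0$. As $L=\ln(1/\rho)\to\infty$, exactly one of the following holds.*

- *(a) $\mathcal X$ is lexicographic, and $\ln K(\rho)\asymp L$.*
- *(b) $\mathcal X$ is not lexicographic and has no odd corner, and $L\sqrt{\ln L}\lesssim\ln K(\rho)\lesssim L^{3/2}$.*
- *(c) $\mathcal X$ has an odd corner, and $\ln K(\rho)\asymp L^2$.*

*Moreover, $\ln K(\rho)\asymp L\sqrt{\ln L}$ if $\mathcal X$ is locally lexicographic but not lexicographic, and $\ln K(\rho)\asymp L^{3/2}$ if $\mathcal X$ has a collapsed wall but no odd corner. Algorithm 1 attains each upper bound.*

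*Proof.* Inserting the separators of Lemmas 1, 3, 4 and 2 into Theorem 1 bounds $\ln\overline K$ by the orders $L$, $L\sqrt{\ln L}$, $L^{3/2}$ and $L^2$, respectively.

Lemma 5 gives $\ln\underline K\gtrsim L$ for every $\mathcal X$. If $\mathcal X$ is not lexicographic, Lemma 8 supplies a mixed wall, and Lemma 7 gives $\ln\underline K\gtrsim L\sqrt{\ln L}$. The remaining lower bounds follow from Lemmas 6 and 7. Cases (a) and (c) exclude each other because their laws differ. ∎

*Remark.* The same laws govern the number of independent observations needed to test whether all means lie in $\mathcal X$ or all lie in $\mathcal A_\rho$, with error probabilities at most $1/3$. By Hoeffding's inequality, $O(G^2)$ observations suffice. By subadditivity of total variation, $c/\delta$ are necessary.

## V. Examples

### A. An AC Network with Free Angles

Fix the voltage magnitudes and leave the phase angles unrestricted. Suppose that real and reactive flows are metered on every line of a spanning tree, together with any other flows and injections.

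The two readings on a tree line are an invertible affine function of the cosine and sine of its angle difference. All other readings are polynomials in these cosines and sines. Thus $\mathcal X$ is the zero set of a sum of squares of polynomials, and so it is lexicographic. Hence $K(\rho)$ is polynomial in $1/\rho$.

### B. A Three-Bus Network with a Smooth Limit

Consider a lossless triangle with unit voltages and susceptances in which only real flows are metered:

$$
\mathbf h(\theta_1,\theta_2)=(\sin\theta_1,\ \sin\theta_2,\ \sin(\theta_1+\theta_2)).
$$

Impose $|\theta_i|<\pi/2$ and $\sin^2\theta_1+\sin^2\theta_2\le1/2$. Near $\mathcal X$, membership is equivalent to

$$
\Big(\big(z-x\sqrt{1-y^2}-y\sqrt{1-x^2}\big)^2,\ \ x^2+y^2-\tfrac12\Big)\preceq0,
$$

so $\mathcal X$ is locally lexicographic.

To find a mixed wall, take

$$
Y=\{x^2+u^2=y^2+v^2=1\},\qquad\pi=(x,\,y,\,xv+yu),\qquad\omega=x^2+y^2-\tfrac12 .
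$$

On the complex conic $x^2+y^2=1/2$, the functions $1-x^2$ and $1-y^2$ have simple zeros at disjoint sets of points. Adjoining their square roots gives an extension of degree four, so the curve $\{\omega=0\}\subset Y$ is irreducible.

At $x=y=1/2$ and $u=v=\sqrt3/2$, exactly one side of this curve is mapped into $\mathcal X$. When the sign of $v$ is reversed, neither side is. By Lemmas 3 and 7 and Theorem 1,

$$
K(\rho)=\rho^{-\Theta\left(\sqrt{\ln\ln(1/\rho)}\right)} .
$$

### C. A Bilinear Model

Let $\Delta(a,b)=b^2-a^3+a$. The set $\{\Delta\le0\}$ consists of a compact piece $O$ with $-1\le a\le0$ and an unbounded piece with $a\ge1$. Put

$$
\mathcal X=\{(ua,\,ub,\,u,\,v):(a,b)\in O,\ u^2+v^2=1\}.
$$

Take $Y=\{(a,b,v):\Delta^4+v^2=1\}$, $\pi=(\Delta^2a,\Delta^2b,\Delta^2,v)$ and $\omega=\Delta$. The irreducible cubic $W=\{\Delta=0,\ v=1\}$ is mapped to a point. One side of its oval is mapped into $\mathcal X$, and neither side of its unbounded branch is. So $W$ is a collapsed wall.

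We check that there is no odd corner. Let $\psi=(x,y,u,v)$ be a Nash map with pure quadrants, at least one of which is mapped into $\mathcal X$. Then $u^2+v^2\equiv1$ by analyticity. If $u\equiv0$, then $\psi$ is constant, and all four quadrants are mapped into $\mathcal X$.

Otherwise, substitute $(s_1,s_1^{2k}s_2)$ for $(s_1,s_2)$. This preserves the quadrants. For large $k$, it turns each of finitely many given nonzero analytic germs into a monomial times a nonvanishing germ. In particular, $u\ne0$ off the axes, and the bounded function $u^2/(u^2+(x+u/2)^2)$ has a limit at $0$.

This function is at least $4/5$ when $(x/u,y/u)\in O$, and at most $4/13$ on the unbounded piece. Its limit is at least $4/5$, so the unbounded piece is not reached near $0$. Membership in $\mathcal X$ is then equivalent to $u^4\Delta(x/u,y/u)\le0$. The left side is either zero or a monomial times a nonvanishing germ, so the inequality holds on an even number of quadrants.

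Theorem 2 now gives $\ln K(\rho)\asymp L^{3/2}$.

### D. The Linear Model with Operating Limits

Let $\mathbf h(\boldsymbol\theta)=\mathbf H\boldsymbol\theta$ with $\mathbf H$ of full column rank. Let $\Theta$ be a compact box with nonempty interior in dimension at least two. If $\boldsymbol\theta_0$ is a vertex, then $\psi(s_1,s_2)=\mathbf H(\boldsymbol\theta_0+s_1\mathbf e_1+s_2\mathbf e_2)$ maps exactly one quadrant into $\mathcal X$. Hence

$$
K(\rho)=\rho^{-\Theta(\ln(1/\rho))}.
$$

Attacks in the column space of $\mathbf H$ are invisible in the unconstrained model [1], [2]. Operating limits make them detectable once they keep the apparent state outside the box, but the worst-case delay is superpolynomial in $1/\rho$.

The generalized likelihood ratio does not supply a usable increment here. For $\mathcal X=[-1,1]^2$, its logarithm tends, as $\rho\to0$, to the signed squared distance to the boundary divided by $2\sigma^2$. This function is even in $x_2$ and nondecreasing in $|x_2|$, strictly so for $|x_2|>1$. Its mean is therefore larger at the legitimate point $(1,1)$ than at the attacked point $(1+\rho,0)$ for small $\rho$. No constant offset makes its drift negative on $\mathcal X$ and positive on $\mathcal A_\rho$.

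## VI. Conclusions

We have studied the quickest detection of time-varying FDIAs under Gaussian noise when the state varies arbitrarily and the noiseless measurements form a compact semialgebraic set. A polynomial CUSUM test always achieves a delay that is logarithmic in the false alarm period and at most quasi-polynomial in $1/\rho$. The optimal dependence on $1/\rho$ is polynomial exactly for lexicographic models, and it is $\exp\Theta(\ln^2(1/\rho))$ exactly for models with an odd corner. Each extreme is separated from the remaining models by a sharp gap.

Two questions remain open. One is whether case (b) of Theorem 2 contains laws other than its two endpoints. The other is how the constants grow with the size of the network.
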